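\documentclass[11pt,a4paper]{scrartcl}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools,algorithm,hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\vv}{\mathfrak{v}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Nonlinear approximation in finite orthonormal product bases from scattered data}
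\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
The known fast algorithms for finding the large coefficients of a $d$-variate function in a general product basis choose their own sampling nodes. We study this task for given nodes, drawn independently from the orthogonality measure. The function is an arbitrary element, with $L_4$ norm at most one, of the $d$-fold tensor power of a finite-dimensional space $V$ of bounded functions that contains the constants. Neither sparsity nor decay is assumed.

Suppose that no nonconstant vector of functions from $V$ has constant Euclidean length. Then a dimension-incremental algorithm finds, with high probability, all coefficients of modulus at least $\delta$ in $\OO(\delta^{-a}d\log d)$ operations, where $a$ depends only on the univariate basis. This covers Chebyshev, Legendre, cosine and continuous spline bases. For every other $V$ that is closed under conjugation, such as the trigonometric polynomials, the task is at least as hard as learning sparse parities with noise.

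For polynomials and splines of degree $N$, and coefficients involving at most $n$ variables, the algorithm uses $\OO_n(\delta^{-4N}\log d)$ samples and tolerates an $L_4$ model error of order $\delta^{2N}$. If sparse noisy parities are hard, neither exponent can be improved for all $n$ by algorithms whose running time is a polynomial of degree independent of $n$.

\medskip
\noindent\textit{2020 AMS Mathematics Subject Classification}: 41A63, 42C10, 65D15, 65D40, 65Y20, 68Q32
\end{abstract}

\section{Introduction}\label{sec:intro}

A function of many variables often has few significant basis coefficients, but they are hidden in a search space of exponential size. Algorithms that locate them without scanning this space go back to Goldreich and Levin \cite{GL89} and Kushilevitz and Mansour \cite{KM93} for the Walsh basis. For the Fourier basis there are many sparse fast Fourier transforms, see, e.g., \cite{PV16,CL26}. General bounded orthonormal product bases are treated in \cite{CIK21,CIV21} and by K\"ammerer, Potts and Taubert \cite{KPT23}. The latter build the index set one dimension at a time and prove, under assumptions on their cubature rules, that all coefficients above a threshold are detected.

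All these methods need specially arranged nodes. The algorithm of \cite{KPT23}, for instance, freezes some variables at an anchor and varies the others. Its authors point out that such freedom is lost when the samples are given. For given random samples one can use compressed sensing \cite{MNPSU25} or a truncated ANOVA decomposition \cite{PS21}. These methods process all candidate indices, so finding interactions of $n$ among $d$ variables costs on the order of $d^n$ operations or more. In the Walsh case, an exponent growing with $n$ is believed to be unavoidable, because detection from random samples is as hard as learning parities with noise \cite{FGKP09,Va15}. A related hardness result for periodic functions is given in \cite{SZB21}.

Faster methods are known under additional assumptions. The work closest to ours is by Andoni, Panigrahy, Valiant and Zhang \cite{APVZ14}. They learn a polynomial $f$ with $s$ terms and bounded total degree from uniform or Gaussian samples by correlating $f^2$ with orthogonal polynomials. Their running time bound grows polynomially with $s$, so it gives no gain for dense polynomials. Squared responses are also used to screen for pairwise interactions in sparse regression models \cite{FKLL16}. On the Boolean cube, large coefficients can be found from random samples if the product measure is itself randomly perturbed \cite{KST09}.

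We ask for which product bases a detection guarantee like that of \cite{KPT23} holds for given samples. We fix a finite univariate orthonormal system whose span $V$ contains the constants, and we admit \emph{every} $f$ in the $d$-fold tensor power $V_d$ with $\norm{f}_4\le1$. Such an $f$ may have exponentially many terms, and its large coefficients may lie anywhere. The answer depends on one univariate property. We call $V$ \emph{rigid} if
\[
\abs{g_1}^2+\dots+\abs{g_q}^2=1,\qquad g_1,\dots,g_q\in V,
\]
has only constant solutions. Polynomials, cosine polynomials and continuous splines are rigid. Trigonometric polynomials and piecewise constant functions are not. We prove the following.
\begin{itemize}
\item If $V$ is rigid, all coefficients of modulus at least $\delta$ are found with high probability from $\OO(\delta^{-a}\log d)$ noisy samples in $\OO(\delta^{-a}d\log d)$ operations. The exponent $a$ depends only on the univariate basis. A best $s$-term approximation is then computable up to an additive error in polynomial time (Corollaries~\ref{cor:full} and~\ref{cor:sterm}).
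\item If $V$ is closed under conjugation and not rigid, no algorithm has running time polynomial in $d$ and $1/\delta$, even for noiseless samples. This assumes the usual hardness hypothesis (P) for sparse noisy parities, stated in Section~\ref{sec:lower} (Corollary~\ref{cor:class}).
\item For polynomials and continuous splines of degree $N$, the coefficients involving at most $n$ variables are detected from $C^n\delta^{-4N}\log d$ samples in $C^n\delta^{-8N}d\log d$ operations. It suffices that $f$ has $L_4$ distance at most $C^{-n}\delta^{2N}$ from $V_d$ (Theorem~\ref{thm:main}). Under (P), the exponents $4N$ and $2N$ are optimal among families of algorithms whose running time is a polynomial of degree independent of $n$ (Corollary~\ref{cor:class}).
\end{itemize}
Exhaustive search needs only $\OO_n(\delta^{-2}\log d)$ samples. Under (P), the last statement therefore determines how many more samples it takes to avoid that search.

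The idea of looking at $\abs{f}^2$ is taken from \cite{APVZ14}. For general $f$, however, an important interaction can be missing from the corresponding component of $\abs{f}^2$, see Remark~\ref{rem:cancel}. We overcome this with a score that combines the components of $\abs{f}^2$ over all subsets of a set of variables. The score is a discrete relative of Gurvits' capacity \cite{Gu08}. An argument in the spirit of Shearer's lemma \cite{CGFS86} shows that the number of sets with a large score is bounded independently of $d$.

The rest of this section fixes the setting and discusses rigidity. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:theory} proves the detection guarantee. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists limitations and open questions.

\subsection{Product bases and scattered data}\label{subsec:setup}

Let $(\Omega,\mu)$ be a probability space and let $\phi_0=1,\phi_1,\dots,\phi_M$, $M\ge1$, be bounded orthonormal functions with complex span $V$. The functions
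\[
\Phi_\bk(\bx)\coloneqq\prod_{j=1}^d\phi_{k_j}(x_j),\qquad \bk\in\Gamma\coloneqq\{0,\dots,M\}^d,
\]
form an orthonormal basis of a space $V_d\subset L_2(\mu^d)$. We write $[d]\coloneqq\{1,\dots,d\}$ and $\supp\bk\coloneqq\{j:k_j\ne0\}$, and we call $\abs{\supp\bk}$ the \emph{order} of $\bk$. For vectors, $\abs{\cdot}$ is the Euclidean norm. The $L_p$ norms $\norm{\cdot}_p$ refer to $\mu$ or its powers, and relations between functions are meant almost everywhere.

Let $f\in L_4(\mu^d)$ with $\norm{f}_4\le1$ and let $c_\bk\coloneqq\int f\,\overline{\Phi_\bk}\dd\mu^d$. The data are independent copies $(\bX_i,Y_i)$, $i=1,\dots,m$, of
\begin{equation}\label{eq:data}
\bX\sim\mu^d,\qquad Y=f(\bX)+\eta,
\end{equation}
where the noise $\eta$ is independent of $\bX$ and satisfies $\E\eta=0$ and $\E\abs{\eta}^4\le1$. Its distribution need not be known. For $\delta\in(0,\frac12]$ put
\[
\I_{\delta,n}\coloneqq\{\bk\in\Gamma:\abs{c_\bk}\ge\delta,\ \abs{\supp\bk}\le n\},\qquad \I_\delta\coloneqq\I_{\delta,d}.
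\]
\emph{Detection of order $n$} means computing a set $\I$ with $\I_{\delta,n}\subset\I\subset\I_{\delta/2,n}$. \emph{Full detection} is the case $n=d$.

We also need the span $W$ of all products $\phi_i\overline{\phi_j}$. It contains $V$ and is closed under conjugation. We fix a real orthonormal basis $\psi_0=1,\psi_1,\dots,\psi_{M'}$ of $W$ and a constant $H>0$ with
\[
\sum_{h=0}^{M'}\psi_h(x)^2\le H^2\qquad\text{for all }x\in\Omega.
\]
Then $\abs{w}\le H\norm{w}_2$ for $w\in W$. In particular $\abs{\phi_i}\le H$, and integration gives $2\le M+1\le M'+1\le H^2$.

Arithmetic operations, roots, comparisons, evaluations of $\phi_i$ and $\psi_h$, and draws from $\mu$, the uniform or the normal distribution count as one operation each. Constants may depend on the univariate basis. The symbol $\OO_n$ indicates a further dependence on $n$.

\subsection{Projected coefficients and energy components}\label{subsec:energy}

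For $\uu\subset[d]$ we define
\[
\Upsilon_\uu(f)\coloneqq\sum_{\bk\in\Gamma:\ \supp\bk\supset\uu}\abs{c_\bk}^2 .
\]
For $f\in V_d$, this is the sum of the squared moduli of those projected coefficients of \cite{KPT23} that involve all variables of $\uu$, averaged over the anchor. It is also used in sensitivity analysis \cite{Ho04}. If $\abs{c_\bk}\ge\delta$, then $\Upsilon_\uu(f)\ge\delta^2$ for every $\uu\subset\supp\bk$. Thus $\Upsilon_\uu$ could guide an incremental search. Its usual estimators, however, need several nodes that agree outside $\uu$.

The following quantities can be estimated from scattered data. For $\vv\subset[d]$ let
\[
\Psi_\vv(\bx)\coloneqq\Bigl(\prod_{j\in\vv}\psi_{h_j}(x_j)\Bigr)_{\boldsymbol h\in\{1,\dots,M'\}^\vv},\qquad
\beta_\vv(f)\coloneqq\Bigl\lvert\int\abs{f}^2\,\Psi_\vv\dd\mu^d\Bigr\rvert,
\]
with $\Psi_\emptyset=1$. We call the $\beta_\vv(f)$ the \emph{energy components} of $f$. The entries of all the $\Psi_\vv$ form an orthonormal system, so Bessel's inequality gives
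\begin{equation}\label{eq:bessel}
\sum_{\vv\subset[d]}\beta_\vv(f)^2\le\norm{f}_4^4\le1 .
\end{equation}

\begin{remark}\label{rem:cancel}
One cannot simply use $\beta_\uu$ in place of $\Upsilon_\uu$. In the Legendre basis, take a multiple of
\[
f(\bx)=\sqrt2\,x_1x_2+(x_1^2-x_2^2)\,\phi_1(x_3).
\]
Then $c_{(1,1,0)}\ne0$. But $\int f^2\dd\mu(x_3)=x_1^4+x_2^4$, and hence $\beta_{\{1,2\}}(f)=0$.
\end{remark}

\subsection{Rigid spaces}\label{subsec:rigid}

For $g=(g_1,\dots,g_q)\in V^q$ we write $\Var(g)\coloneqq\norm{g-\int g\dd\mu}_2^2$.

\begin{definition}
The space $V$ is \emph{rigid} if, for all $q\in\N$, every $g\in V^q$ with $\abs{g}=1$ is constant. For $N\in\N$ and $A\ge1$, it is \emph{$(N,A)$-rigid} if
\begin{equation}\label{eq:rigid}
\Var(g)\le A\,\bigl\lVert\abs{g}^2-1\bigr\rVert_2^{1/N}\qquad\text{for all $q\in\N$ and $g\in V^q$ with }\norm{g}_2=1 .
\end{equation}
\end{definition}

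Let $\mathcal K$ be the compact convex set of positive semidefinite Hermitian matrices $\rho=(\rho_{ij})_{i,j=0}^M$ with trace one. A vector $g$ with $\norm{g}_2=1$ and $g_l=\sum_ig_{li}\phi_i$ defines $\rho\in\mathcal K$ by $\rho_{ij}=\sum_lg_{li}\overline{g_{lj}}$. Every $\rho\in\mathcal K$ arises in this way, and
\begin{equation}\label{eq:gram}
\abs{g}^2=Q_\rho\coloneqq\sum_{i,j}\rho_{ij}\phi_i\overline{\phi_j},\qquad \Var(g)=1-\rho_{00}.
\end{equation}

\begin{lemma}\label{lem:loj}
The space $V$ is rigid if and only if it is $(N,A)$-rigid for some $N$ and $A$.
\end{lemma}
\begin{proof}
Clearly \eqref{eq:rigid} implies rigidity. For the converse we use the {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR98}. If $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_1$ vanishes wherever $F_2$ does, then $\abs{F_1}^N\le c\abs{F_2}$ for some $N\in\N$ and $c>0$. For rigid $V$, this applies to $F_1(\rho)=1-\rho_{00}$ and $F_2(\rho)=\norm{Q_\rho-1}_2$ on $\mathcal K$.
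\end{proof}

Our main examples are the following. Split $\Omega=[-1,1]$ into $J\ge1$ intervals of equal length, and let $\mu$ have infinitely many support points in each of them. The continuous functions that are polynomials of degree at most $N\ge1$ on each interval form a \emph{spline space of degree $N$}. The case $J=1$ gives the algebraic polynomials.

\begin{lemma}\label{lem:spline}
A spline space of degree $N$ is $(N,A)$-rigid with $A=16J^2N^2H^{1/N}$.
\end{lemma}
\begin{proof}
Let $\norm{g}_2=1$ and $b\coloneqq\norm{\abs{g}^2-1}_2$. We show that
\begin{equation}\label{eq:varT}
\Var(g)\le4J^2N^2/T^2\qquad\text{for all $T>0$ with }Hb\,(2T)^{2N}\le1 .
\end{equation}
The lemma follows by taking the supremum of these $T$. For $T<2$, the bound \eqref{eq:varT} follows from $\Var(g)\le1$. So let $T\ge2$.

Map one of the $J$ intervals affinely onto $[-1,1]$, so that $g$ becomes a vector $p$ of polynomials. The real polynomial $\abs{p}^2-1$ has degree at most $2N$ and is bounded by $Hb$ on $[-1,1]$. By the extremal property of the Chebyshev polynomials, it is bounded by $Hb\,(2T)^{2N}\le1$ on $[-T,T]$. Thus $\abs{p}\le\sqrt2$ on $[-T,T]$. Bernstein's inequality, applied to $\operatorname{Re}\langle p,e\rangle$ for all unit vectors $e$, yields
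\[
\abs{p'(x)}\le\frac{\sqrt2\,N}{\sqrt{T^2-x^2}}\le\frac{2N}T,\qquad\abs{x}\le1 .
\]
Since $g$ is continuous, it has Lipschitz constant $2JN/T$ on $\Omega$. Hence $\Var(g)\le\norm{g-g(0)}_2^2\le4J^2N^2/T^2$.
\end{proof}

For the Chebyshev and Legendre systems of degree $N$ we may take $H=2N+1$ and $A=48N^2$. The cosine system $1,\sqrt2\cos(\pi x),\dots,\sqrt2\cos(N\pi x)$ on $[0,1]$ is the Chebyshev system in another variable, so it has the same constants. In contrast, $V$ is not rigid if it contains a nonconstant function of modulus one. This is the case for the Fourier, Walsh and Haar systems.

\section{The detection algorithm}\label{sec:alg}

In this section and the next, $V$ is $(N,A)$-rigid. We are given an order $n\ge1$, a threshold $\delta\in(0,\frac12]$ and a failure probability $\varepsilon\in(0,1)$.

\subsection{The dimension-incremental method}

Let $\Lambda$ be the smallest power of two with
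\begin{equation}\label{eq:Lambda}
\Lambda\ge\bigl(16\,(2A)^n\,\delta^{-2}\bigr)^N .
\end{equation}
Note that $\Lambda^{-1}\le\delta^2/32$. We use $m=rm_0$ samples, divided into $r$ groups of size $m_0$, where
\begin{equation}\label{eq:m}
m_0\coloneqq\lceil256\,H^{2n}\Lambda^2\rceil,\qquad r\coloneqq\bigl\lceil8\log\bigl(2(2dM)^n/\varepsilon\bigr)\bigr\rceil .
\end{equation}

\subsubsection*{Estimators}

For $\vv\ne\emptyset$, we average $\abs{Y_i}^2\Psi_\vv(\bX_i)$ over each group and let $\hat\beta_\vv$ be the median of the Euclidean norms of these $r$ averages. Likewise, we average $Y_i\overline{\Phi_\bk(\bX_i)}$ over each group. The medians of the real and imaginary parts define $\hat c_\bk$. All estimators use the same data and are computed only when needed.

\subsubsection*{The score of a set of variables}

For weights $(R_j)_{j\in\uu}$ and $\vv\subset\uu$ we write $R_\vv\coloneqq\prod_{j\in\vv}R_j$. For $\uu\ne\emptyset$, let $\mathcal R(\uu)$ be the set of all weights $R_j\in\{1,2,4,\dots\}$, $j\in\uu$, with $R_\uu=\Lambda$. The \emph{score} of $\uu$ is
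\begin{equation}\label{eq:score}
\Theta(\uu)\coloneqq\min_{R\in\mathcal R(\uu)}\ \sum_{\emptyset\ne\vv\subset\uu}\hat\beta_\vv R_\vv .
\end{equation}
So a total amplification $\Lambda$ is distributed over the variables of $\uu$ in the least favourable way. If $f$ does not depend on some $x_j$ with $j\in\uu$, all of it can be spent on $j$, and the score is small. We will see that the score is large whenever $\Upsilon_\uu(f)$ is. Algorithm~\ref{alg:main} adds one variable at a time and keeps the sets with a large score.

\begin{algorithm}[ht]
\caption{Dimension-incremental detection from scattered data}\label{alg:main}
\small
Input: data $(\bX_i,Y_i)_{i=1}^m$, order $n$, threshold $\delta$, and the parameters \eqref{eq:Lambda}, \eqref{eq:m}.
\begin{description}
\item[(Step 1)] Set $\UU\coloneqq\{\emptyset\}$. For $j=1,\dots,d$, replace $\UU$ by
\[
\UU\cup\bigl\{\uu\cup\{j\}:\ \uu\in\UU,\ \abs{\uu}<n,\ \Theta(\uu\cup\{j\})>2^{n+1}\bigr\}.
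\]
\item[(Step 2)] Compute $\hat c_\bk$ for all $\bk\in\Gamma$ with $\supp\bk\in\UU$. Let $\I$ consist of those with $\abs{\hat c_\bk}\ge\frac34\delta$.
\end{description}
Output: $\I$ and $(\hat c_\bk)_{\bk\in\I}$.
\end{algorithm}

\subsection{Complexity}

Let $\UU$ be the family at the end of Step~1. At most $d\abs{\UU}$ scores are computed. For one score, the vectors $\Psi_\vv$, $\vv\subset\uu$, have at most $(M'+1)^n\le H^{2n}$ entries in total. The $\hat\beta_\vv$ therefore cost $\OO(nH^{2n}m)$ operations. With $\Lambda=2^\ell$ we have
\[
\abs{\mathcal R(\uu)}=\binom{\ell+\abs{\uu}-1}{\abs{\uu}-1}\le2^n\Lambda,
\]
so the minimum in \eqref{eq:score} costs $\OO(n4^n\Lambda)=\OO(nH^{2n}m)$ operations. Step~2 computes at most $M^n\abs{\UU}$ coefficients at a cost of $\OO(nm)$ each. The total number of operations is thus
\begin{equation}\label{eq:cost}
\OO\bigl(d\,n\,H^{2n}\,m\,\abs{\UU}\bigr)
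\end{equation}
with an absolute constant.

\section{Theoretical detection guarantee}\label{sec:theory}

We need three facts: important sets have a large score, few sets have a large score, and the estimators are accurate.

\subsection{Score and failure probability estimates}

The first lemma turns rigidity into an inequality between Hermitian forms. In this form it passes to tensor products.

\begin{lemma}\label{lem:tensor}
Let $V$ be $(N,A)$-rigid, $f\in V_d$, $\uu\subset[d]$ and $R_j\ge1$ for $j\in\uu$. Then
\[
R_\uu^{1/N}\,\Upsilon_\uu(f)\le A^{\abs{\uu}}\sum_{\vv\subset\uu}\beta_\vv(f)\,R_\vv .
\]
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the $L_2$ unit ball of the real span of $\psi_1,\dots,\psi_{M'}$, and fix $R\ge1$. For $\rho\in\mathcal K$, the function $Q_\rho-1$ lies in this span. By \eqref{eq:rigid}, \eqref{eq:gram} and $y^{1/N}\le1+y$ for $y\ge0$,
\[
R^{1/N}(1-\rho_{00})\le A\bigl(1+R\norm{Q_\rho-1}_2\bigr)=\max_{\psi\in\mathcal B}A\int Q_\rho\,(1+R\psi)\dd\mu .
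\]
The expression $A\int Q_\rho(1+R\psi)\dd\mu-R^{1/N}(1-\rho_{00})$ is affine in $\rho$ and in $\psi$, and both $\mathcal K$ and $\mathcal B$ are compact and convex. By the minimax theorem, a single $\psi^{(R)}\in\mathcal B$ makes it nonnegative for all $\rho$. Taking $\rho$ of rank one and rescaling, we get
\begin{equation}\label{eq:form}
0\le R^{1/N}\Var(g)\le A\int\abs{g}^2\bigl(1+R\psi^{(R)}\bigr)\dd\mu\qquad\text{for all }g\in V .
\end{equation}

If Hermitian matrices satisfy $0\preceq P_j\preceq T_j$, then $\bigotimes_jP_j\preceq\bigotimes_jT_j$, as one sees by replacing one factor at a time. For $j\in\uu$ we take the matrices of the two forms in \eqref{eq:form} with $R=R_j$, and for $j\notin\uu$ we take $P_j=T_j=\mathrm{Id}$. The form $\Var$ has the matrix $\operatorname{diag}(0,1,\dots,1)$, so we obtain
\[
R_\uu^{1/N}\Upsilon_\uu(f)\le A^{\abs{\uu}}\int\abs{f}^2\prod_{j\in\uu}\bigl(1+R_j\psi^{(R_j)}(x_j)\bigr)\dd\mu^d .
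\]
Now expand the product. Each function $\prod_{j\in\vv}\psi^{(R_j)}(x_j)$ is the inner product of $\Psi_\vv$ with a vector of norm at most one. Its integral against $\abs{f}^2$ is therefore at most $\beta_\vv(f)$.
\end{proof}

The second lemma is purely combinatorial. In every large family of sets, it finds one that can absorb a large amplification.

\begin{lemma}\label{lem:count}
Let $\beta_\vv\ge0$, $\vv\subset[d]$, satisfy $\sum_\vv\beta_\vv^2\le1$. Let $\mathcal F$ be a nonempty family of $t$-element subsets of $[d]$. Then there are $\uu\in\mathcal F$ and weights $R_j\ge1$, $j\in\uu$, with
\[
R_\uu=\abs{\mathcal F}^{1/2}\qquad\text{and}\qquad\sum_{\vv\subset\uu}\beta_\vv R_\vv\le2^t .
\]
\end{lemma}
\begin{proof}
Draw $\uu=\{j_1<\dots<j_t\}$ uniformly from $\mathcal F$. Let $p_i(\uu)$ be the conditional probability that the $i$-th element is $j_i$, given that the first $i-1$ elements are $j_1,\dots,j_{i-1}$. Then $\prod_ip_i(\uu)=1/\abs{\mathcal F}$. So the weights $R_{j_i}\coloneqq p_i(\uu)^{-1/2}\ge1$ satisfy $R_\uu=\abs{\mathcal F}^{1/2}$.

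For $T\subset[t]$ put $\uu_T\coloneqq\{j_i:i\in T\}$. Then
\[
\E\bigl[\beta_{\uu_T}^2R_{\uu_T}^2\bigr]=\sum_{\abs{\vv}=\abs{T}}\beta_\vv^2\sum_{\uu\in\mathcal F:\ \uu_T=\vv}\ \prod_{i\notin T}p_i(\uu).
\]
To bound the inner sum, consider the following walk down the tree of initial segments of the sets in $\mathcal F$. In a step $i\notin T$, it draws the next element according to the conditional probabilities. In a step $i\in T$, it appends the next element of $\vv$ if the tree allows this, and otherwise stops. The inner sum is the probability that this walk reaches depth $t$, so it is at most one.

Hence $\E[\beta_{\uu_T}R_{\uu_T}]\le1$ by the Cauchy--Schwarz inequality. Summing over $T$ gives $\E\sum_{\vv\subset\uu}\beta_\vv R_\vv\le2^t$, so some $\uu\in\mathcal F$ satisfies this bound.
\end{proof}

\begin{remark}
The two lemmas and \eqref{eq:bessel} already give a dimension-free structural result. If $f\in V_d$ and $\norm{f}_4\le1$, then at most $(2A)^{2Nt}\delta^{-4N}$ sets $\uu$ of size $t$ satisfy $\Upsilon_\uu(f)\ge\delta^2$. For the Fourier basis there is no such bound, since $f(\bx)=\mathrm e^{2\pi\mathrm i(x_1+\dots+x_d)}$ has $\Upsilon_\uu(f)=1$ for all $\uu$.
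\end{remark}

\begin{lemma}\label{lem:est}
Let $\norm{f}_4\le1$. With probability at least $1-\varepsilon$,
\begin{equation}\label{eq:good}
\abs{\hat\beta_\vv-\beta_\vv(f)}\le\Lambda^{-1}\qquad\text{and}\qquad\abs{\hat c_\bk-c_\bk}\le\Lambda^{-1}
\end{equation}
hold for all $\vv$ with $1\le\abs{\vv}\le n$ and all $\bk\in\Gamma$ of order at most $n$.
\end{lemma}
\begin{proof}
We have $\E[\abs{Y}^2\mid\bX]=\abs{f(\bX)}^2+\E\abs{\eta}^2$, and $\Psi_\vv$ has mean zero for $\vv\ne\emptyset$. So $\abs{Y}^2\Psi_\vv(\bX)$ has expectation $\int\abs{f}^2\Psi_\vv\dd\mu^d$. Also, $Y\overline{\Phi_\bk(\bX)}$ has expectation $c_\bk$. Since $\E\abs{Y}^4\le16$, both have second moment at most $16H^{2n}$.

By Chebyshev's inequality and \eqref{eq:m}, a group average is farther than $1/(2\Lambda)$ from its expectation with probability at most $\frac14$. By Hoeffding's inequality, this happens for at least half of the groups with probability at most $\mathrm e^{-r/8}$. Otherwise the estimator has error at most $1/\Lambda$. A union bound over the at most $2(2dM)^n$ estimators completes the proof.
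\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $V$ be $(N,A)$-rigid. There is an absolute constant $c$ such that the following holds with $C\coloneqq(2A)^{cN}H^c$ for all $d,n\in\N$, $\delta\in(0,\frac12]$ and $\varepsilon\in(0,1)$. Let $\norm{f}_4\le1$, and suppose that
\[
\norm{f-f_0}_4\le C^{-n}\delta^{2N}\qquad\text{for some }f_0\in V_d .
\]
Algorithm~\ref{alg:main} uses at most $C^n\delta^{-4N}\log(2d/\varepsilon)$ samples \eqref{eq:data}. With probability at least $1-\varepsilon$, it performs at most $C^n\delta^{-8N}d\log(2d/\varepsilon)$ operations, and its output satisfies
\[
\I_{\delta,n}\subset\I\subset\I_{\delta/2,n},\qquad\abs{\hat c_\bk-c_\bk}\le\delta^2/32\quad\text{for all }\bk\in\I .
\]
\end{theorem}
\begin{proof}
For large $c$ we have $\norm{f-f_0}_4\le\Lambda^{-1}$. We work on the event \eqref{eq:good}. It covers all estimators that the algorithm could use, so their adaptive choice is harmless. Note that $R_\vv\le\Lambda$ for $R\in\mathcal R(\uu)$ and $\vv\subset\uu$.

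\emph{No important set is lost.} Let $\bk\in\I_{\delta,n}$ and $\emptyset\ne\uu\subset\supp\bk$. Then $\Upsilon_\uu(f_0)\ge(\delta-\Lambda^{-1})^2\ge\delta^2/2$. H\"older's inequality gives $\norm{\abs{f}^2-\abs{f_0}^2}_2\le3/\Lambda$. Therefore $\beta_\vv(f_0)\le\hat\beta_\vv+4/\Lambda$ for $\emptyset\ne\vv\subset\uu$. Moreover, $\beta_\emptyset(f_0)=\norm{f_0}_2^2\le2$. We apply Lemma~\ref{lem:tensor} to $f_0$ and a minimizer in \eqref{eq:score}. Together with \eqref{eq:Lambda}, this gives
\[
8\cdot2^n\le\frac{\Lambda^{1/N}\delta^2}{2A^n}\le\sum_{\vv\subset\uu}\beta_\vv(f_0)R_\vv\le2+\Theta(\uu)+4\cdot2^n .
\]
Hence $\Theta(\uu)\ge3\cdot2^n>2^{n+1}$. By induction on $j$, the set $[j]\cap\supp\bk$ belongs to $\UU$ after round $j$. In particular, $\supp\bk\in\UU$ at the end. The assertions on the output now follow from \eqref{eq:good} and $\Lambda^{-1}\le\delta^2/32$.

\emph{Few sets are kept.} Every nonempty $\uu\in\UU$ has $\Theta(\uu)>2^{n+1}$. By \eqref{eq:good}, this implies
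\begin{equation}\label{eq:kept}
\sum_{\vv\subset\uu}\beta_\vv(f)R_\vv>2^n\qquad\text{for all }R\in\mathcal R(\uu).
\end{equation}
Suppose that $\UU$ contains at least $4^t\Lambda^2$ sets of some size $t\in[n]$. By \eqref{eq:bessel} and Lemma~\ref{lem:count}, one of them has weights $R_j\ge1$ with $R_\uu\ge2^t\Lambda$ and $\sum_{\vv\subset\uu}\beta_\vv(f)R_\vv\le2^t$. Round each $R_j$ down to a power of two. The product is still at least $\Lambda$. Then halve weights larger than one until the product equals $\Lambda$. The sum does not increase in these steps, which contradicts \eqref{eq:kept}. Consequently,
\[
\abs{\UU}\le1+\sum_{t=1}^n4^t\Lambda^2\le2\cdot4^n\Lambda^2 .
\]
The bounds on samples and operations follow from \eqref{eq:Lambda}, \eqref{eq:m} and \eqref{eq:cost}.
\end{proof}

By Lemma~\ref{lem:spline}, we have $C=(2N)^{\OO(N)}$ for the Chebyshev, Legendre and cosine systems. For splines with the uniform measure, we may take $H=(2N+1)\sqrt J$ and get $C=(2JN)^{\OO(N)}$. In particular, the exponents of $\delta$ do not depend on the mesh.

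Rigidity also forces large coefficients to have logarithmic order. No a priori bound on the order is therefore needed.

\begin{corollary}\label{cor:full}
Let $V$ be rigid. There is $a>0$, depending only on the univariate basis, such that the following holds. Let $\norm{f}_4\le1$, and let $f$ have $L_4$ distance at most $\delta^a$ from $V_d$. Then, with probability at least $1-\varepsilon$, Algorithm~\ref{alg:main} with a suitable $n=n(\delta)$ returns a set $\I$ with $\I_\delta\subset\I\subset\I_{\delta/2}$, using at most $\delta^{-a}\log(2d/\varepsilon)$ samples and $\delta^{-a}d\log(2d/\varepsilon)$ operations.
\end{corollary}
\begin{proof}
By rigidity, none of $\abs{\phi_1},\dots,\abs{\phi_M}$ is constant. So $\vartheta\coloneqq\max_{i\ge1}\norm{\phi_i}_{4/3}<1$. H\"older's inequality gives $\abs{c_\bk}\le\norm{\Phi_\bk}_{4/3}\le\vartheta^{\abs{\supp\bk}}$. Hence $\I_\delta=\I_{\delta,n}$ for $n=\lceil\log\delta/\log\vartheta\rceil$. For this $n$, the factor $C^n$ is bounded by a fixed power of $1/\delta$. Now apply Lemma~\ref{lem:loj} and Theorem~\ref{thm:main}.
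\end{proof}

For the Chebyshev system, $\vartheta$ does not depend on $N$, and we get $a=\OO(N\log(2N))$.

\begin{corollary}\label{cor:sterm}
Let $V$ be rigid, $f\in V_d$, $\norm{f}_4\le1$, $s\in\N$ and $\theta\in(0,1]$. Run the algorithm of Corollary~\ref{cor:full} with $\delta=\theta/(2\sqrt s)$. Let $\I'$ consist of the at most $s$ indices in $\I$ with the largest $\abs{\hat c_\bk}$. Then, with probability at least $1-\varepsilon$,
\[
\Bigl\lVert f-\sum_{\bk\in\I'}\hat c_\bk\Phi_\bk\Bigr\rVert_2^2\le\sigma_s(f)^2+\theta^2,
\]
where $\sigma_s(f)$ is the $L_2$ error of the best $s$-term approximation of $f$.
\end{corollary}
\begin{proof}
Let $\I^*$ index $s$ largest coefficients of $f$, and let $\tau=\delta^2/32$. Write $c_E$ for the coefficient vector restricted to a set $E$. The choice of $\I'$ gives $\abs{c_{\I^*\cap\I}}\le\abs{c_{\I'}}+2\sqrt s\,\tau$, and both norms are at most one. Since $\I_\delta\subset\I$, we obtain $\abs{c_{\I^*}}^2\le\abs{c_{\I'}}^2+4\sqrt s\,\tau+s\delta^2$. The squared error is therefore at most
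\[
\norm{f}_2^2-\abs{c_{\I'}}^2+s\tau^2\le\sigma_s(f)^2+2s\delta^2.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

In the \emph{$n$-sparse noisy parity problem}, a set $S\subset[D]$ with $\abs{S}=n$ is hidden. One receives independent examples $(z,b)$, where $z$ is uniform in $\{-1,1\}^D$ and $b\in\{-1,1\}$ satisfies
\[
\E[b\mid z]=\tfrac12\prod_{j\in S}z_j .
\]
The task is to find $S$ with probability at least $\frac12$. The known algorithms need $D^{\Omega(n)}$ operations, see \cite{Va15}. We use the following weak form of the conjecture that this is unavoidable, in the cost model of Section~\ref{subsec:setup}.
\begin{itemize}
\item[(P)] There is no $a$ such that, for every $n$, the $n$-sparse noisy parity problem can be solved with an expected number of $\OO_n(D^a)$ operations.
\end{itemize}
The reductions below are unconditional, and (P) enters only in Corollary~\ref{cor:class}. They turn parity examples into data that are statistically close to \emph{exact} values of one function in $V_d$. The randomness of the labels is imitated by a large number of tiny coefficients in additional variables.

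\subsection{Auxiliary constructions}

We first need vectors of almost constant length that have a prescribed product as one component.

\begin{definition}\label{def:flex}
Let $N\in\N$. The space $V$ is \emph{$N$-flexible} if it contains a real function $\varphi\ne0$ with $\int\varphi\dd\mu=0$ and $\abs{\varphi}\le1$ that has the following property. For every $n$ there is a $q$ such that, for every $\lambda\in(0,\frac12]$, some real-valued $G\in(V_n)^q$ satisfies
\begin{equation}\label{eq:gadget}
G_1(\bx)=\lambda\prod_{j=1}^n\varphi(x_j),\qquad1\le\abs{G}^2\le1+\lambda^{2N}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:flex}
A spline space of degree $N$ is $N$-flexible. A space that is closed under conjugation and not rigid is $N$-flexible for every $N$.
\end{lemma}
\begin{proof}
For a spline space, let $\varphi$ be a suitably scaled affine function with mean zero. The polynomial $1-y^2+y^{2N}$ is nonnegative on $\R$. It thus equals $p_1(y)^2+p_2(y)^2$ with real polynomials $p_1,p_2$ of degree at most $N$. Put $y=\lambda\prod_j\varphi(x_j)$ and $G=(y,p_1(y),p_2(y))$. The entries of $G$ lie in $V_n$, and $\abs{G}^2=1+y^{2N}$.

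In the second case, let $g$ be a nonconstant vector of functions from $V$ with $\abs{g}=1$. After separating real and imaginary parts, we may assume that $g$ is real and that $g_1$ is nonconstant, with mean $\bar g_1$. Apply an orthogonal transformation to $(1,g)/\sqrt2$ to obtain a vector $h$ with $\abs{h}=1$ and first entry
\[
\varphi\coloneqq(g_1-\bar g_1)\big/\sqrt{2(1+\bar g_1^2)} .
\]
Then $G=\bigl(\lambda\,h(x_1)\otimes\dots\otimes h(x_n),\sqrt{1-\lambda^2}\bigr)$ satisfies \eqref{eq:gadget}, even with $\abs{G}=1$.
\end{proof}

The space $V_d$ is closed under products of functions that depend on disjoint sets of variables. We therefore work with \emph{multi-affine} maps, that is, maps that are affine in each variable separately.

\begin{lemma}\label{lem:moments}
Let $\xi$ be a random vector in $\R^q$ with a density and finite moments of all orders, and let $K\ge2$ be an integer. There are $t\in\N$ and a multi-affine map $P:\R^t\to\R^q$ such that, for a standard normal vector $\zeta$ in $\R^t$, all mixed moments of $P(\zeta)$ and $\xi$ of total degree at most $K$ agree.
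\end{lemma}
\begin{proof}
Realize $\xi$ as a measurable function of a Brownian motion on $[0,1]$, and work in the real space $L_K$ of such functions. Let $\mathcal M$ be the set of multi-affine polynomials in the increments over some dyadic partition. Refining the partition preserves multi-affinity, so $\mathcal M$ is a linear space.

It is dense in $L_K$ by three standard facts \cite[Chaps.~2, 5 and 7]{Ja97}. First, finite sums of elements of the Wiener chaoses are dense in $L_K$. Second, the $L_K$ and $L_2$ norms are equivalent on each chaos. Third, the products of $p$ distinct increments of a dyadic partition span an $L_2$-dense subspace of the $p$-th chaos.

The moment map $\mathcal T(Z)\coloneqq(\E Z^{\boldsymbol\alpha})_{1\le\alpha_1+\dots+\alpha_q\le K}$ is a continuous polynomial map on $(L_K)^q$, and hence is continuously differentiable. Its derivative at $\xi$ is onto. Otherwise some nonconstant polynomial $w$ would satisfy $\E\langle\nabla w(\xi),Z\rangle=0$ for all $Z$. Then $\nabla w(\xi)=0$ almost surely, which is impossible because $\xi$ has a density.

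By density, the derivative maps some finite-dimensional subspace $\mathcal E\subset\mathcal M^q$ bijectively onto the target space. We apply the implicit function theorem to $(Z,e)\mapsto\mathcal T(Z+e)$ at $(\xi,0)$. For every $Z$ near $\xi$, it yields an $e\in\mathcal E$ with $\mathcal T(Z+e)=\mathcal T(\xi)$. If we choose $Z\in\mathcal M^q$, then $Z+e\in\mathcal M^q$ is a multi-affine function of finitely many independent normal variables.
\end{proof}

We apply this lemma to the vector $\xi$ with density $1+w_1/(2\abs{w})$, $w\in\R^q$, with respect to the standard normal distribution. Let $U\coloneqq\xi_1$. Then $\E U>0$, and the density of $U$ is at least half the standard normal density. For $y\in\R^q$ and $p\ge1$ we have
\begin{equation}\label{eq:xi}
\E\langle\xi,y\rangle^p=\begin{cases}\abs{y}^p\,\E U^p,&p\text{ even},\\ y_1\abs{y}^{p-1}\,\E U^p,&p\text{ odd}.\end{cases}
\end{equation}
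Indeed, for even $p$ only the rotation invariant part of the density contributes. For odd $p$ only the odd part does. For standard normal $w$, orthogonal invariance shows that $\E[\langle w,y\rangle^pw/\abs{w}]$ is a fixed multiple of $\abs{y}^{p-1}y$. The constants are identified by taking $y=(1,0,\dots,0)$.

To draw $\xi$, take a standard normal $w$, keep it with probability $\frac12+w_1/(4\abs{w})$, and otherwise replace it by $-w$.

\subsection{Reductions from noisy parity}

\begin{theorem}\label{thm:lower}
Let $V$ be $N$-flexible, let $n\in\N$, and let $a,\alpha,\omega\ge0$ satisfy
\[
\frac{\alpha}{2N-1}+\frac{\omega}{4N}<1 .
\]
Suppose that, for all $d$, $\delta$ and $f\in V_d$ with $\norm{f}_4\le1$, detection of order $n$ can be solved with probability $\frac23$ from $\OO(d^\alpha\delta^{-\omega})$ noiseless samples in $\OO((d/\delta)^a)$ operations. Then the $n$-sparse noisy parity problem can be solved with an expected number of $\OO_n(D^{2a+2N})$ operations.
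\end{theorem}
\begin{proof}
All constants in this proof are independent of $D$ and $S$, and we may assume that $D$ is large. Put $\nu\coloneqq2N-1$. Choose a rational $\kappa\in(0,\frac12]$ with
\[
\nu'\coloneqq\alpha+\omega\Bigl(\kappa+\frac\nu{4N}\Bigr)<\nu,
\]
and an integer $K\ge\nu/\kappa$. Set
\[
\lambda\coloneqq D^{-\nu/(4N)},\qquad\sigma\coloneqq D^{-\kappa},\qquad\lambda_0\coloneqq D^{-1/2}\log D .
\]
Let $G\in(V_n)^q$ satisfy \eqref{eq:gadget}, and let $P$ and $t$ be given by Lemma~\ref{lem:moments}. Note that $q$, $P$ and $t$ do not depend on $D$.

We use $d\coloneqq(t+2)D$ variables: the first $D$ variables and $t+1$ further blocks $\bx^{(0)},\dots,\bx^{(t)}$ of size $D$. The threshold $\delta$ will be a constant multiple of $\sigma\lambda\ge1/D$. So the detection algorithm uses $m=\OO(D^{\nu'})$ samples and $\OO(D^{2a})$ operations.

\emph{Step 1: the simulated data.} From a parity example $(z,b)$ we generate a pair $(\bX,Y)$. For $j\le D$, we draw $X_j$ from $(1+z_j\varphi)\,\mu$ by rejection sampling. We draw the other coordinates from $\mu$. We multiply $b$ by an independent random sign with mean $2\lambda$ and call the result $b'$. Finally, we draw $U$ and a standard normal $\zeta_0$ independently and put
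\begin{equation}\label{eq:sim}
Y\coloneqq\zeta_0+\sigma b'U .
\end{equation}
Then $\bX\sim\mu^d$. Given $\bX=\bx$, the $z_j$ are independent with means $\varphi(x_j)$. Hence
\begin{equation}\label{eq:bprime}
\E[b'\mid\bX=\bx]=\lambda\prod_{j\in S}\varphi(x_j)=G_1(\bx_S).
\end{equation}

\emph{Step 2: a random function in $V_d$.} This function is used only in the analysis. Let $G^0$ satisfy \eqref{eq:gadget} for one variable and the parameter $\lambda_0$. Put $g\coloneqq(1,G^0)/\norm{(1,G^0)}_2$, where the squared denominator lies in $[2,3]$. Then $\norm{g}_2=1$ and $\norm{g}_4^4\le1+\lambda_0^{4N}$.

The matrix $\int gg^\top\dd\mu$ is positive semidefinite with trace one. Its leading $2\times2$ block is diagonal, with diagonal entries at least $\lambda_0^2\norm{\varphi}_2^2/3$. By interlacing, its second largest eigenvalue is at least this number. Its squared Frobenius norm is at most its largest eigenvalue. Therefore
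\[
\iint\langle g(x),g(x')\rangle^2\dd\mu(x)\dd\mu(x')\le1-\lambda_0^2\norm{\varphi}_2^2/3 .
\]
Let $F(x_1,\dots,x_D)\coloneqq g(x_1)\otimes\dots\otimes g(x_D)$. Taking $D$-th powers, we get $\norm{F}_2=1$ and, for some $c>0$,
\begin{equation}\label{eq:F}
\bigl\lVert\abs{F}^2-1\bigr\rVert_2^2=\OO(D^{-\nu}\log^{4N}D),\qquad
\iint\langle F(\bx),F(\bx')\rangle^2\dd\mu^D\dd\mu^D\le\mathrm e^{-c\log^2D}.
\end{equation}
Take independent standard normal vectors $\Xi_0,\dots,\Xi_t$ of the same length as $F$, and define
\[
Z_i(\bx)\coloneqq\langle\Xi_i,F(\bx^{(i)})\rangle,\qquad
f(\bx)\coloneqq Z_0(\bx)+\sigma\bigl\langle P(Z_1(\bx),\dots,Z_t(\bx)),G(\bx_S)\bigr\rangle .
\]
Since $P$ is multi-affine and the blocks are disjoint, $f\in V_d$.

\emph{Step 3: norm and large coefficient.} Under the joint distribution of the $\Xi_i$ and $\bX$, the variables $Z_i(\bX)$ are independent, with fourth moments $3\norm{F}_4^4\le6$. Thus $\E\norm{f}_4^4=\OO(1)$. So there is a constant $C_1$ such that $\norm{f}_4\le C_1$ with probability at least $0.95$.

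The mean $\bar Z_i\coloneqq\int Z_i\dd\mu^d$ is a centered normal variable. By \eqref{eq:F}, its variance $\iint\langle F(\bx),F(\bx')\rangle$ is at most $\mathrm e^{-(c/2)\log^2D}$. With probability $1-o(1)$, all $\abs{\bar Z_i}$ are therefore at most $1/D$. Multi-affinity and \eqref{eq:xi} give $P(0)=\E P(\zeta)=\E\xi=(\E U,0,\dots,0)$. With $\varphi_S(\bx)\coloneqq\prod_{j\in S}\varphi(x_j)$, we obtain
\[
\int f\varphi_S\dd\mu^d=\sigma\Bigl\langle P(\bar Z_1,\dots,\bar Z_t),\int G(\bx_S)\,\varphi_S\dd\mu^d\Bigr\rangle
=\sigma\bigl(\lambda\norm{\varphi}_2^{2n}\,\E U+\OO(1/D)\bigr).
\]
Here $\lambda\ge D^{-1/2}$. The function $\varphi_S$ has norm at most one and lies in the span of the $M^n$ functions $\Phi_\bk$ with $\supp\bk=S$. So one of these indices has $\abs{c_\bk}\ge c_1\sigma\lambda$, for a constant $c_1>0$. We set $\delta\coloneqq c_1\sigma\lambda/C_1$. With probability at least $0.9$, the function $f/C_1$ is then admissible and has an index in $\I_{\delta,n}$ with support $S$.

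\emph{Step 4: the values of $f$ are almost independent.} Let $\bX_1,\dots,\bX_m$ be independent nodes drawn from $\mu^d$. Given the nodes, the vectors $(Z_i(\bX_l))_{l=1}^m$, $i=0,\dots,t$, are independent and centered normal. Their covariance matrices $\Sigma_i$ have the entries $\langle F(\bX_l^{(i)}),F(\bX_{l'}^{(i)})\rangle$. By \eqref{eq:F},
\begin{equation}\label{eq:cov}
\E\norm{\Sigma_i-\mathrm{Id}}_{\mathrm F}^2\le m\bigl\lVert\abs{F}^2-1\bigr\rVert_2^2+m^2\mathrm e^{-c\log^2D}=o(1).
\end{equation}
The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\mathrm{Id})$ is at most $2\norm{\Sigma-\mathrm{Id}}_{\mathrm F}$. This is trivial if the norm exceeds $\frac12$. Otherwise it follows from Pinsker's inequality, since the relative entropy is then at most $\frac12\norm{\Sigma-\mathrm{Id}}_{\mathrm F}^2$.

Up to an error $o(1)$ in total variation, we may thus replace all $Z_i(\bX_l)$ by independent standard normal variables. The pairs $(\bX_l,f(\bX_l))$ then become independent copies of
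\begin{equation}\label{eq:ideal}
(\bX,\ \zeta_0+\sigma U'),\qquad U'\coloneqq\langle P(\zeta),G(\bX_S)\rangle .
\end{equation}

\emph{Step 5: comparison with the simulated data.} We use the standard fact that matching moments gives close distributions after Gaussian smoothing, cf.\ \cite{LNS99}. Condition on $\bX=\bx$. By Lemma~\ref{lem:moments}, \eqref{eq:xi}, \eqref{eq:gadget} and \eqref{eq:bprime}, the moments of $U'$ and $b'U$ up to degree $K$ differ by $\OO(\lambda^{2N})$. Their $K$-th absolute moments are $\OO(1)$. Both bounds are uniform in $\bx$.

Let $\gamma$ be the standard normal density. Taylor's formula gives
\[
\int_\R\Bigl\lvert\gamma(y-h)-\sum_{p<K}\frac{(-h)^p}{p!}\gamma^{(p)}(y)\Bigr\rvert\dd y=\OO(\abs{h}^K),\qquad h\in\R .
\]
Let $\pi_1$ and $\pi_2$ be the conditional densities of the values in \eqref{eq:ideal} and \eqref{eq:sim}. It follows that $\pi_1-\pi_2=\Delta_1+\Delta_2$, where
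\[
\abs{\Delta_1(y)}\le\OO(\lambda^{2N})\,(1+\abs{y})^K\gamma(y),\qquad\int\abs{\Delta_2}=\OO(\sigma^K).
\]
The density of $b'U$ is at least $\gamma/2$. Also, $\gamma(y-h)\ge\mathrm e^{-1/2}\gamma(y)$ if $\abs{h}\le1$ and $hy\ge0$. Hence $\pi_2\ge c_2\gamma$ for a constant $c_2>0$.

The quantity $(\sqrt{\pi_1}-\sqrt{\pi_2})^2$ is bounded by both $(\pi_1-\pi_2)^2/\pi_2$ and $\abs{\pi_1-\pi_2}$. We use the first bound where $\abs{\Delta_2}\le\abs{\Delta_1}$ and the second elsewhere. This gives
\begin{equation}\label{eq:hell}
\int(\sqrt{\pi_1}-\sqrt{\pi_2})^2\le4\int\frac{\Delta_1^2}{\pi_2}+2\int\abs{\Delta_2}=\OO(\lambda^{4N}+\sigma^K)=\OO(D^{-\nu}).
\end{equation}
The squared Hellinger distance is subadditive over independent samples and dominates the squared total variation distance. So $m$ simulated pairs and $m$ pairs \eqref{eq:ideal} have total variation distance $\OO(\sqrt{mD^{-\nu}})=o(1)$.

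\emph{Step 6: finding $S$.} We run the detection algorithm with threshold $\delta$ on $m$ simulated pairs $(\bX_l,Y_l/C_1)$, and we stop it at its operation bound. By Steps 3--5, with probability at least $0.9\cdot\frac23-o(1)$ it returns an index with support $S$.

The output contains $\OO(D^{2a})$ supports. For $S'\subset[D]$, the expectation of $b\prod_{j\in S'}z_j$ is $\frac12$ if $S'=S$ and zero otherwise. By Hoeffding's inequality, $\OO(\log D)$ fresh examples identify $S$ in this list with probability $1-o(1)$. The expected total cost is $\OO(md+D^{2a+1})=\OO(D^{2a+2N})$.
\end{proof}

With a small model error, the inequality in \eqref{eq:gadget} can be made an equality. The reduction then works for any polynomial number of samples.

\begin{theorem}\label{thm:model}
Let $V$ be $N$-flexible, $n\in\N$, $a\ge1$, $0\le\omega<2N$ and $c_0>0$. Suppose that detection of order $n$ from noiseless samples can be solved with probability $\frac23$ in $\OO((d/\delta)^a)$ operations, for all $f$ with $\norm{f}_4\le1$ and $L_4$ distance at most $c_0\delta^\omega$ from $V_d$. Then the $n$-sparse noisy parity problem can be solved with an expected number of $\OO_n(D^{2a+1})$ operations.
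\end{theorem}
\begin{proof}
We repeat the previous proof with $\lambda\coloneqq D^{-1/(16N)}$. We choose $\kappa\in(0,\frac12]$ so small that $\lambda^{2N}=o((\sigma\lambda)^\omega)$, and we take $K>2a/\kappa$. The algorithm reads $m=\OO(D^{2a})$ samples.

Obtain $\tilde G$ from $G$ by keeping the first entry and rescaling the others pointwise so that $\abs{\tilde G}=1$. Since $G_1^2\le\frac14$,
\[
\abs{G-\tilde G}=\sqrt{\abs{G}^2-G_1^2}-\sqrt{1-G_1^2}\le\lambda^{2N}.
\]
Modify $G^0$ in the same way. Build $\tilde g$, $\tilde F$, $\tilde Z_i$ and $\tilde f$ from the modified vectors, with the same $\Xi_i$.

The estimates of Steps 2--5 use \eqref{eq:gadget}, but not membership in $V_d$. They therefore hold for $\tilde f$, with two improvements. Since $\abs{\tilde F}=1$, the first term on the right of \eqref{eq:cov} vanishes. Since $\abs{\tilde G}=1$, the moments in Step 5 agree exactly, so $\Delta_1=0$ and the integral in \eqref{eq:hell} is $\OO(\sigma^K)=o(1/m)$. Thus the simulated data are within $o(1)$ in total variation of $m$ samples of $\tilde f$.

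It remains to show that $\tilde f$ is close to $f\in V_d$. We have $\norm{g-\tilde g}_2=\OO(\lambda_0^{2N})$, and therefore
\[
\norm{F-\tilde F}_2^2=2-2\bigl(1-\tfrac12\norm{g-\tilde g}_2^2\bigr)^D\le D\norm{g-\tilde g}_2^2=\OO(D^{-\nu}\log^{4N}D).
\]
Distinguishing the cases $\abs{F}\le2$ and $\abs{F}>2$, we see that
\[
\abs{F-\tilde F}^4\le9\abs{F-\tilde F}^2+9(\abs{F}^2-1)^2 .
\]
With \eqref{eq:F}, this gives $\E\norm{Z_i-\tilde Z_i}_4^4=3\norm{F-\tilde F}_4^4=\OO(D^{-1/2})=\OO(\lambda^{8N})$.

Now replace $Z_0,\dots,Z_t$ and $G$ by their modified versions one at a time. By multi-affinity and the independence of the blocks, $\E\norm{f-\tilde f}_4^4=\OO(\lambda^{8N})$. Markov's inequality shows that $\norm{f-\tilde f}_4/C_1\le c_0\delta^\omega$ with probability $1-o(1)$. Step 6 completes the proof.
\end{proof}

\subsection{Classification and optimal exponents}

\begin{corollary}\label{cor:class}
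Assume \textnormal{(P)}, and require success probability $\frac23$.
\begin{enumerate}
\item[(a)] Let $V$ be closed under conjugation. Full detection for all $f\in V_d$ with $\norm{f}_4\le1$ is possible in time polynomial in $d$ and $1/\delta$ if and only if $V$ is rigid.
\item[(b)] Let $V$ be a spline space of degree $N$. Consider families of algorithms that solve detection of order $n$, for every $n$, in $\OO_n((d/\delta)^a)$ operations, with $a$ independent of $n$. Such a family can handle all $f\in V_d$ with $\norm{f}_4\le1$ using $\OO_n(\delta^{-\omega}\log(2d))$ samples if and only if $\omega\ge4N$.
\item[(c)] In the setting of (b), such a family can handle all $f$ with $\norm{f}_4\le1$ and $L_4$ distance at most $c_n\delta^\omega$ from $V_d$, for some constants $c_n>0$, if and only if $\omega\ge2N$.
\end{enumerate}
The ``if'' parts do not need \textnormal{(P)} and allow noise as in \eqref{eq:data}. The ``only if'' parts hold even for noiseless samples.
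\end{corollary}
\begin{proof}
The ``if'' parts follow from Corollary~\ref{cor:full}, Lemma~\ref{lem:spline} and Theorem~\ref{thm:main}, where we stop the algorithm at its operation bound.

For the converse in (a), suppose that $V$ is not rigid and that full detection takes $\OO((d/\delta)^a)$ operations. The algorithm reads at most that many samples. After discarding indices of higher order, it solves detection of every order $n$. Choose $N$ with $a/(2N-1)+a/(4N)<1$. By Lemma~\ref{lem:flex} and Theorem~\ref{thm:lower}, every $n$-sparse noisy parity problem can be solved with $\OO_n(D^{2a+2N})$ operations, contrary to (P).

The converses in (b) and (c) follow in the same way from Lemma~\ref{lem:flex}. For (b) we use Theorem~\ref{thm:lower} with a small $\alpha>0$, and for (c) we use Theorem~\ref{thm:model}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For functions of bounded $L_4$ norm in the tensor powers of a rigid space, dimension-incremental detection needs neither anchors nor a black box. Random samples suffice, and the cost is almost linear in the dimension. Under (P), rigidity is also necessary for spaces closed under conjugation. So the Fourier basis, for which the fastest black-box methods are known, is hard for scattered data, while the cosine basis is not.

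The guarantee requires $f$ to be close to the finite tensor product space. Corollary~\ref{cor:class}(c) shows that, under (P), this is a property of the problem and not of our method. The constants in our bounds are large, and we have not tested the algorithm numerically. We leave open the best exponent of $1/\delta$ in the running time, the optimal sample exponent for general rigid spaces, and the case of dependent coordinates.

\begin{thebibliography}{99}
\small
\bibitem{APVZ14} A.~Andoni, R.~Panigrahy, G.~Valiant, and L.~Zhang. Learning sparse polynomial functions. In \emph{Proc.\ SODA}, 2014.
\bibitem{BCR98} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{CL26} M.~Cheraghchi and J.~Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334, 2026.
\bibitem{CIK21} B.~Choi, M.~Iwen, and F.~Krahmer. Sparse harmonic transforms: a new class of sublinear-time algorithms for learning functions of many variables. \emph{Found.\ Comput.\ Math.}, 21, 2021.
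\bibitem{CIV21} B.~Choi, M.~Iwen, and T.~Volkmer. Sparse harmonic transforms II: best $s$-term approximation guarantees for bounded orthonormal product bases in sublinear-time. \emph{Numer.\ Math.}, 148, 2021.
\bibitem{CGFS86} F.~R.~K.~Chung, R.~L.~Graham, P.~Frankl, and J.~B.~Shearer. Some intersection theorems for ordered sets and graphs. \emph{J.\ Combin.\ Theory Ser.\ A}, 43, 1986.
\bibitem{FKLL16} Y.~Fan, Y.~Kong, D.~Li, and J.~Lv. Interaction pursuit with feature screening and selection. arXiv:1605.08933, 2016.
\bibitem{FGKP09} V.~Feldman, P.~Gopalan, S.~Khot, and A.~K.~Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM J.\ Comput.}, 39, 2009.
\bibitem{GL89} O.~Goldreich and L.~A.~Levin. A hard-core predicate for all one-way functions. In \emph{Proc.\ STOC}, 1989.
\bibitem{Gu08} L.~Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron.\ J.\ Combin.}, 15, 2008.
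\bibitem{Ho04} G.~Hooker. Discovering additive structure in black box functions. In \emph{Proc.\ KDD}, 2004.
\bibitem{Ja97} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KST09} A.~T.~Kalai, A.~Samorodnitsky, and S.-H.~Teng. Learning and smoothed analysis. In \emph{Proc.\ FOCS}, 2009.
\bibitem{KPT23} L.~K\"ammerer, D.~Potts, and F.~Taubert. Nonlinear approximation in bounded orthonormal product bases. \emph{Sampl.\ Theory Signal Process.\ Data Anal.}, 21, 2023. arXiv:2211.06071.
\bibitem{KM93} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J.\ Comput.}, 22, 1993.
\bibitem{LNS99} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab.\ Theory Related Fields}, 113, 1999.
\bibitem{MNPSU25} M.~Moeller, S.~Neumayer, K.~Pozharska, T.~Sommerfeld, and T.~Ullrich. High-dimensional sparse recovery from function samples: decoders, guarantees and instance optimality. arXiv:2503.16209, 2025.
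\bibitem{PS21} D.~Potts and M.~Schmischke. Approximation of high-dimensional periodic functions with Fourier-based methods. \emph{SIAM J.\ Numer.\ Anal.}, 59, 2021.
\bibitem{PV16} D.~Potts and T.~Volkmer. Sparse high-dimensional FFT based on rank-1 lattice sampling. \emph{Appl.\ Comput.\ Harmon.\ Anal.}, 41, 2016.
\bibitem{SZB21} M.~J.~Song, I.~Zadik, and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. In \emph{Proc.\ NeurIPS}, 2021.
\bibitem{Va15} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J.\ ACM}, 62, 2015.
\end{thebibliography}

\end{document}
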